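\documentclass[a4paper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The efficiency of the intrinsic natural gradient\\ on compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnabel conjectured that stochastic gradient descent along the geodesics of the Fisher metric reaches the intrinsic Cram\'er-Rao bound. We show that its mean squared error can miss the bound even when it converges almost surely to the true parameter. We consider smooth models on compact manifolds, with either a random initial guess or a gradient noise with a positive density. Suppose that the Kullback-Leibler cost has a second nondegenerate critical point, whose negative Hessian eigenvalues add up to $-\lambda$ with $\lambda<1$. Then no deterministic Robbins-Monro step size sequence gives the iterates an efficiency above $\lambda(2-\lambda)$. With the smallest such $\lambda$, this constant is exact for Morse-Smale costs, under an additional boundedness condition in the case of a random initial guess. For a point of a symmetric R-space observed in white Gaussian noise, the step size $1/t$ reaches the bound if and only if the manifold is simply connected. It does so on the $2$-sphere and on complex Grassmann manifolds, but not on rotation groups or real Grassmann manifolds.
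\end{abstract}

\section{Introduction}

A recursive estimator corrects its current guess each time an observation arrives, and then discards the observation. The simplest instance is the running mean, which moves by a fraction $1/t$ of the way towards the $t$-th measurement. For Gaussian measurements nothing is lost by proceeding in this way: the mean squared error equals the Cram\'er-Rao bound. Amari's natural gradient \cite{amari} carries the idea over to general models. It is a Robbins-Monro algorithm \cite{robbins} with step size $1/t$, in which the gradient of the log-likelihood is taken in the Fisher metric.

Bonnabel \cite{bonnabel} studied stochastic gradient descent on Riemannian manifolds, and proved in particular that on a compact manifold the gradient of the cost tends to zero almost surely (a.s.). In Appendix A of that paper he recalls Amari's computation of the error covariance, and conjectures that the natural gradient, performed along geodesics, reaches the intrinsic Cram\'er-Rao bound of Smith \cite{smith}. The closest result is due to Zhou and Said \cite{zhou}. Assuming that all the iterates lie in a convex neighborhood of the true parameter, they prove that the mean squared error is $O(1/t)$ and that the limit distribution is the optimal Gaussian one. Tripuraneni et al.\ \cite{tripuraneni} obtain optimal limit distributions by averaging the iterates. Away from the minimum, stochastic gradient descent is known to avoid strict saddle points a.s.\ under conditions on the noise \cite{pemantle,hsieh}.

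These results leave the conjecture open for the quantity that the Cram\'er-Rao inequality actually bounds, the unconditional mean squared error. This error is of order $1/t$ at best, so it is sensitive to events of probability $1/t$. On a compact manifold the cost always has critical points besides its minimum. We compute the probability of still being near one of them at time $t$, and deduce the best efficiency that a choice of step sizes can provide.

Section \ref{setting:sec} describes the algorithm and the assumptions. Throughout, the model is smooth, the manifold is compact, and either the initial guess is random or the gradient noise has a positive density.

Section \ref{results:sec} contains three general theorems. The first bounds the efficiency by $\lambda(2-\lambda)$ for every deterministic Robbins-Monro sequence of step sizes, where $\lambda<1$ is the total rate of instability of a nondegenerate critical point. The second shows that this is exact for Morse-Smale costs, with a boundedness condition in the case of a random initial guess. The third shows that the step size $1/t$ is never efficient when the manifold is not simply connected and the Hessian of the cost is at least $-\mathrm{Id}$.

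Section \ref{examples:sec} applies these theorems. It gives models on spheres where the algorithm converges a.s.\ while its mean squared error decays like an arbitrarily small power of $t$. It then settles the conjecture for Gaussian observations on symmetric R-spaces, a family which includes the spheres, the Grassmann manifolds and the rotation groups. The last example is the subspace tracking algorithm of \cite{bonnabel}.

The appendices contain the estimates from dynamical systems, and build on classical ideas. Comparing a stochastic algorithm with a flow is the ODE method \cite{benaim}. That the sum of the unstable exponents governs escape rates goes back to the volume lemma of Bowen and Ruelle \cite{bowen}; see \cite{kifer,bakhtin} for small random perturbations and \cite{dang} for Morse-Smale gradient flows. We need a version for time-dependent perturbations and manifolds of critical points, and we prove it in full.

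\section{The intrinsic natural gradient}\label{setting:sec}

\subsection{The algorithm and its efficiency}

Let $\M$ be a compact connected manifold without boundary, of dimension $n\geq1$, which parametrizes a statistical model with negative log-likelihood $Q(z,w)$. We suppose that the Fisher information is a smooth Riemannian metric, and we use it for all gradients, Hessians, volumes and distances. The observations $z_0,z_1,\dots$ are independent and drawn with the true parameter $\theta$. The cost and the stochastic gradient are
$$
C(w)=\EE\,[Q(z,w)-Q(z,\theta)],\qquad H(z,w)=\nabla_wQ(z,w).
$$
Starting from $w_0$, independent of the observations, the algorithm is
\begin{equation}\label{algo:eq}
w_{t+1}=\Phi_t(w_t),\qquad \Phi_t(w)=\exp_w(-\gamma_tH(z_t,w)).
\end{equation}
The step sizes are deterministic and satisfy
\begin{equation}\label{step:eq}
\gamma_t>0,\qquad \sum\gamma_t=\infty,\qquad\sum\gamma_t^2<\infty .
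\end{equation}
They are allowed to depend on $\theta$. We write $\Gamma_t=\sum_{s<t}\gamma_s$.

In the Fisher metric, the intrinsic Cram\'er-Rao bound for $t$ observations is $n/t$, up to curvature terms of order $t^{-2}$ \cite{smith}. We therefore define the risk and the efficiency by
$$
R_t=\EE\,d^2(w_t,\theta),\qquad \eff(\gamma)=\liminf_{t\to\infty}\frac{n}{tR_t}.
$$
The conjecture, read in mean square, says that $tR_t\to n$ when $\gamma_t=1/(t+1)$.

\subsection{Limits of a local analysis: a motivating example}

Consider the estimation of a phase, with a cost proportional to $1-\cos u$, where $u=w-\theta$. The gradient flow is $\dot u=-\sin u$, so that $\tan(u(\tau)/2)=e^{-\tau}\tan(u(0)/2)$. With the step size $1/t$, the time of the flow is $\tau\approx\log t$. If $u(0)$ is uniform on the circle, then $|u(\log t)|>\pi/2$ with probability $\frac2\pi\arctan\frac1t$. Thus the trajectories that linger near the antipode of $\theta$ contribute an error of the same order as the Cram\'er-Rao bound itself.

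A flatter antipode would make their contribution dominant. Larger steps would expel them faster, but would also amplify the noise near $\theta$. The results below make this trade-off rigorous, and show that the noise does not remove the lingering trajectories.

\subsection{Assumptions}

Let $\varphi^\tau$ be the flow of $-\nabla C$, and $\varphi=\varphi^1$. For a critical point $p$, let
$$
\lambda(p)=\text{the sum of the absolute values of the negative eigenvalues of }\nabla^2C(p).
$$
We use the following assumptions. The third is only needed for upper bounds on the risk.
\begin{enumerate}
\item $Q(z,\cdot)$ is smooth, and for every $k$ the $C^k$ norm of $H(z,\cdot)$ has moments of all orders. We have $C(w)>0$ for $w\neq\theta$, and the usual information identities hold: $\nabla^2C(\theta)=\mathrm{Id}$ and $\EE\norm{H(z,\theta)}^2=n$.
\item One of the following holds.
\begin{itemize}
\item[(a)] $w_0$ has a density bounded above and below by positive constants.
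\item[(b)] $w_0$ is arbitrary, and $H(z,w)$ has a density on $T_w\M$ which is bounded above, and bounded away from zero on bounded sets, uniformly in $w$.
\end{itemize}
\item The critical set of $C$ is a finite disjoint union of closed submanifolds, whose tangent spaces are the kernels of the Hessian. Moreover, every tangent vector of $\M$ is a sum $v^++v^-$, where $D\varphi^\tau v^+$ is bounded as $\tau\to+\infty$ and $D\varphi^{\tau}v^-$ decays exponentially as $\tau\to-\infty$.
\end{enumerate}
When all the critical points are nondegenerate, Assumption 3 says that stable and unstable manifolds meet transversally. This is the standard genericity condition, and $C$ is then called Morse-Smale. We set
$$
\lambda=\min\{\lambda(p):\ \nabla C(p)=0,\ p\neq\theta\}.
$$
This set of points is compact because $\theta$ is nondegenerate, and it contains the maximizers of $C$. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line.

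\section{Efficiency results}\label{results:sec}

The risk comes from two sources: the fluctuations near $\theta$, and the trajectories that have not yet come near $\theta$. Subsection \ref{prelim:sec} gives a tool for each of them. The three theorems follow in Subsections \ref{lower:sec}, \ref{upper:sec} and \ref{topo:sec}.

\subsection{Two preliminary estimates}\label{prelim:sec}

Embed $\M$ isometrically in some $\RR^m$. For two $C^1$ maps of $\M$ into itself, let $\dist$ denote their $C^1$ distance, truncated at $1$. The next lemma is proved in Appendix A.

\begin{lem}\label{block:lem}
Let $I$ be a block of consecutive times with $\tau=\sum_I\gamma_t\leq2$, let $\omega^2=\sum_I\gamma_t^2$, and let $f$ be the composition of the maps $\Phi_t$, $t\in I$. Under Assumption 1, for every $k\geq2$ we have $\norm{\dist(f,\varphi^\tau)}_{L^k}\leq K_k\,\omega$.
\end{lem}

We always use it as follows. Let $s$ be so large that $\gamma_u\leq 1$ for $u\geq s$. Cut the times $s,\dots,t-1$ into blocks, closing a block as soon as its steps add up to at least $1$. This gives $N$ complete blocks and a last, possibly empty, incomplete one, so that
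\begin{equation}\label{blocks:eq}
w_t=f_{N+1}\circ f_N\circ\dots\circ f_1(w_s).
\end{equation}
The maps $f_j$ are independent of $w_s$. Let $\delta_j=\dist(f_j,\varphi)$ for $j\leq N$, and let $\delta_{N+1}=\dist(f_{N+1},\varphi^\tau)$, where $\tau<1$ is the sum of the steps of the last block. The steps of a complete block add up to at most $1+\omega_j$. Hence
\begin{equation}\label{errors:eq}
\norm{\delta_j}_{L^k}\leq K_k\omega_j,\qquad N\leq\Gamma_t-\Gamma_s\leq N+1+\sum_j\omega_j .
\end{equation}
If $\gamma_t=c/(t+t_0)$, the starting times of the blocks grow geometrically, and a block starting at $u$ has $\omega^2\leq K/u$. In that case, uniformly in $t$,
\begin{equation}\label{summable:eq}
\sum_j\omega_j\leq Ks^{-1/2},\qquad \Bigl\lVert\sum_j\delta_j\Bigr\rVert_{L^k}\leq K_ks^{-1/2}.
\end{equation}

\begin{lem}\label{local:lem}
Suppose that Assumption 1 holds and that $w_t\to\theta$ in probability. Let $\epsilon,r\in(0,1)$. There is a smooth function $\psi$, with $0\leq\psi\leq\min(d^2(\cdot,\theta),r^2)$ and $\psi=d^2(\cdot,\theta)$ on a neighborhood $U$ of $\theta$, such that $F_t=\EE\psi(w_t)$ satisfies, for large $t$,
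\begin{align}
F_{t+1}&\geq(1-(2+\epsilon)\gamma_t)F_t+(1-\epsilon)n\gamma_t^2,\label{low:eq}\\
F_{t+1}&\leq(1-(2-\epsilon)\gamma_t)F_t+(1+\epsilon)n\gamma_t^2+K\gamma_t\PP(w_t\notin U).\label{up:eq}
\end{align}
\end{lem}

\begin{proof}
Let $D=d^2(\cdot,\theta)$. As $\nabla^2C(\theta)=\mathrm{Id}$, we may decrease $r$ so that on the ball of radius $2r$ about $\theta$ the function $D$ is smooth and $|\langle\nabla D,\nabla C\rangle-2D|\leq\epsilon D$. Put $\psi=\chi(D)$, where $\chi$ is smooth, concave, equal to the identity near $0$ and constant beyond $r^2$. Since $0\leq u\chi'(u)\leq\chi(u)$, we have $\langle\nabla\psi,\nabla C\rangle\leq(2+\epsilon)\psi$ everywhere. On $U$ we also have $\langle\nabla\psi,\nabla C\rangle\geq(2-\epsilon)\psi$. Taylor's formula along the geodesic gives
$$
F_{t+1}=F_t-\gamma_t\EE\langle\nabla\psi,\nabla C\rangle(w_t)+\gamma_t^2\,\EE\, q(w_t)+O(\gamma_t^3),
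$$
where $q(w)=\frac12\EE\langle H(z,w),\nabla^2\psi(w)H(z,w)\rangle$. The function $q$ is continuous and $q(\theta)=n$. Thus $\EE q(w_t)\to n$, and both inequalities follow.
\end{proof}

We solve such recursions with Chung's lemma \cite{chung}: if $u_t\geq0$, $\alpha>\nu>0$, $\beta>0$ and
$$
u_{t+1}\leq\Bigl(1-\frac{\alpha+o(1)}t\Bigr)u_t+\frac{\beta+o(1)}{t^{1+\nu}},
$$
then $\limsup t^\nu u_t\leq\beta/(\alpha-\nu)$. The reverse inequality gives $\liminf t^\nu u_t\geq\beta/(\alpha-\nu)$. We also use the descent inequality
\begin{equation}\label{descent:eq}
\EE[C(w_{t+1})\mid w_0,z_0,\dots,z_{t-1}]\leq C(w_t)+K\gamma_t^2 .
\end{equation}
As in \cite{bonnabel}, it follows from Taylor's formula and implies that $C(w_t)$ converges a.s.

\subsection{A bound for all step sizes}\label{lower:sec}

\begin{thm}\label{lower:thm}
Suppose that Assumptions 1 and 2 hold, and let $p\neq\theta$ be a nondegenerate critical point of $C$. Let the step sizes satisfy \eqref{step:eq}. For every $\mu>\lambda(p)$ there is $\kappa>0$ such that
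\begin{equation}\label{linger:eq}
R_t\geq\kappa\,e^{-\mu\Gamma_t}\qquad\text{for all large }t.
\end{equation}
Moreover $\eff(\gamma)\leq1$, and if $\lambda(p)<1$ then
$$
\eff(\gamma)\leq\lambda(p)\,(2-\lambda(p)).
$$
\end{thm}

\begin{proof}
We first check that for each $s\geq1$ the law of $w_s$ dominates a positive multiple of the volume. This holds for $w_0$ in case (a). It holds for $w_1$ in case (b), because $\exp_w$ maps a bounded ball onto $\M$ with bounded Jacobian. The property then propagates. Indeed $\Phi_t$ is homotopic to the identity, hence onto, and so $\vol(\Phi_t^{-1}X)\geq\vol(X)/\max|\det D\Phi_t|$ for every Borel set $X$. It remains to average over $z_t$.

Next we use a deterministic estimate, proved in Appendix B.

\begin{prop}\label{trap:prop}
Let $p$ be a nondegenerate critical point, $V$ a neighborhood of $p$, and $\mu>\lambda(p)$. There are $\delta,\kappa>0$ such that, for all $N$ and all $C^1$ maps with $\max_j\dist(f_j,\varphi)\leq\delta$,
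$$
\vol\{w:\ f_N\circ\dots\circ f_1(w)\in V\}\geq\kappa e^{-\mu N}.
$$
\end{prop}

Take $V$, and then $\delta$, so small that the $\delta$-neighborhoods of the sets $\varphi^\tau(V)$, $0\leq\tau\leq1$, stay at a positive distance from $\theta$. By \eqref{errors:eq}, some $\delta_j$ exceeds $\delta$ with probability at most $K\delta^{-2}\sum_{u\geq s}\gamma_u^2$. Fix $s$ so that this is at most $1/2$. Condition on the maps in \eqref{blocks:eq} and apply the proposition. Since $N\leq\Gamma_t$, we obtain \eqref{linger:eq}.

For the remaining claims we may suppose $\eff(\gamma)>0$. Then $R_t=O(1/t)$, so Lemma \ref{local:lem} applies. Fix $0<b<\eff(\gamma)$, and let $\epsilon$ be small enough that $b<(1-\epsilon)\eff(\gamma)$. For large $t$ we have $(1-\epsilon)n\geq btR_t\geq btF_t$. For every $a>0$ we also have $t\gamma_t^2\geq2a\gamma_t-a^2/t$. Hence \eqref{low:eq} shows that eventually $F_t>0$ and
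$$
\frac{F_{t+1}}{F_t}\geq1+(2ab-2-\epsilon)\gamma_t-\frac{a^2b}t .
$$
Take logarithms and add. The sequences $\gamma_t$ and $1/t$ are square summable, and $\log F_t\leq-\log t+O(1)$, so
\begin{equation}\label{budget:eq}
(2ab-2-\epsilon)\,\Gamma_t\leq(a^2b-1)\log t+O(1).
\end{equation}
The choice $a=(2+\epsilon)/(2b)$ cancels the left side and gives $b\leq(1+\epsilon/2)^2$. Thus $\eff(\gamma)\leq1$.

Finally let $\lambda(p)<\mu<1$, and suppose that we can take $b>\mu(2-\mu)$. Then $b>\mu$. With $a=1/\mu$ and $\epsilon$ small, the coefficient of $\Gamma_t$ in \eqref{budget:eq} is positive. From \eqref{linger:eq} and $R_t=O(1/t)$ we get $\Gamma_t\geq\mu^{-1}\log t-O(1)$. Therefore
$$
\frac1\mu\Bigl(\frac{2b}\mu-2-\epsilon\Bigr)\leq\frac b{\mu^2}-1,\qquad\text{that is,}\qquad b\leq(2+\epsilon)\mu-\mu^2 .
$$
This is a contradiction for small $\epsilon$. Hence $\eff(\gamma)\leq\mu(2-\mu)$, and we let $\mu$ decrease to $\lambda(p)$.
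\end{proof}

No monotonicity or regularity of the steps was used, so occasional bursts of large steps do not help. In case (b) the theorem holds even if the algorithm starts at the true parameter.

\subsection{Sharpness of the bound}\label{upper:sec}

\begin{thm}\label{upper:thm}
Suppose that Assumptions 1--3 hold, and let $\gamma_t=c/(t+t_0)$ with $c>1/2$ and $t_0>0$. In case (a), suppose also that the $C^1$ norm of $H(z,\cdot)$ is bounded uniformly in $z$, and that $t_0$ is large enough, depending on $c$.
\begin{itemize}
\item[(i)] If $\lambda>0$, then $w_t\to\theta$ a.s.
\item[(ii)] If $c\lambda>1$, then $tR_t\to nc^2/(2c-1)$.
\item[(iii)] If $C$ is Morse-Smale and $c\lambda<1$, then $R_t=t^{-c\lambda+o(1)}$.
\end{itemize}
Consequently, for such a model with a Morse-Smale cost, the supremum over all sequences satisfying \eqref{step:eq} is
$$
\sup_\gamma\,\eff(\gamma)=\begin{cases}\lambda(2-\lambda)&\text{if }\lambda<1,\\ 1&\text{if }\lambda\geq1.\end{cases}
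$$
\end{thm}

\begin{proof}
If $\lambda=0$, the claims that apply follow from Theorem \ref{lower:thm} and the boundedness of $R_t$. Suppose $\lambda>0$. The main ingredient is the following converse of Proposition \ref{trap:prop}, also proved in Appendix B.

\begin{prop}\label{escape:prop}
Suppose that Assumptions 1 and 3 hold. Let $U$ be a neighborhood of $\theta$ and $0<\mu<\lambda$. There are $\delta,K>0$ such that, for all $N$ and all $C^1$ maps with $\sum_j\dist(f_j,\varphi)\leq\delta$,
$$
\vol\{w:\ f_N\circ\dots\circ f_1(w)\notin U\}\leq Ke^{-\mu N}.
$$
\end{prop}

There is an exponent $\ell$ such that the law of $w_s$ is at most $Ks^\ell\vol$ plus a measure whose mass is $O(s^{-k})$ for every $k$. In case (a) this holds because, for large $t_0$, each $\Phi_t$ is a diffeomorphism with Jacobian at least $1-K\gamma_t\geq1/2$. In case (b), condition on $w_{s-1}$. On the event that the next step is shorter than half the injectivity radius, $w_s$ has a density at most $K\gamma_{s-1}^{-n}$. The complementary event has probability $O(s^{-k})$ for every $k$.

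Let $U$ be a neighborhood of $\theta$. There is a smaller neighborhood $U'$ such that $f_{N+1}(U')\subset U$ whenever $\delta_{N+1}$ is small enough. Fix $\eta\in(0,1)$ and use \eqref{blocks:eq} with $s=\lceil t^\eta\rceil$. By \eqref{errors:eq} and \eqref{summable:eq}, we have $N\geq c(1-\eta)\log t-K$, and for any fixed $\delta$ the event $\sum\delta_j>\delta$ has probability $O(s^{-k})$ for every $k$. Proposition \ref{escape:prop}, applied to $U'$, gives
$$
\PP(w_t\notin U)\leq Kt^{\eta\ell-\mu c(1-\eta)}+O(t^{-\eta k}).
$$
Taking $\mu$ close to $\lambda$, $\eta$ small and then $k$ large, we conclude that
\begin{equation}\label{tail:eq}
\PP(w_t\notin U)\leq t^{-c\lambda+o(1)}.
\end{equation}
So $w_t\to\theta$ in probability. Since $C(w_t)$ converges a.s., this proves (i).

With the notation of Lemma \ref{local:lem} we have $F_t\leq R_t\leq F_t+K\PP(w_t\notin U)$. Take $\epsilon$ so small that $(2-\epsilon)c>1$. If $c\lambda>1$, the probability \eqref{tail:eq} is $o(1/t)$. Chung's lemma then places all the limit points of $tR_t$ between
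$$
\frac{(1-\epsilon)nc^2}{(2+\epsilon)c-1}\qquad\text{and}\qquad\frac{(1+\epsilon)nc^2}{(2-\epsilon)c-1},
$$
which proves (ii). If $c\lambda<1$, the same lemma gives $R_t=O(t^{-\nu})$ for every $\nu<c\lambda$. Together with \eqref{linger:eq}, this proves (iii).

By (ii), the efficiency $(2c-1)/c^2$ is attained for every $c>\max(1,1/\lambda)$. Letting $c$ decrease to this value yields the upper bound of Theorem \ref{lower:thm}.
\end{proof}

\subsection{A topological obstruction}\label{topo:sec}

For the conjectured step size, which has $c=1$, Theorem \ref{upper:thm} leaves out the value $\lambda=1$. This is precisely the value for several of the manifolds met in applications. The next theorem covers them, and makes no assumption on the critical points.

\begin{thm}\label{topo:thm}
Suppose that Assumptions 1 and 2 hold, that $\M$ is not simply connected, and that $\nabla^2C\geq-\mathrm{Id}$ everywhere. If $\gamma_t=1/(t+t_0)$ with $t_0>0$, then
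$$
\liminf_{t\to\infty}\,tR_t>n .
$$
\end{thm}

\begin{proof}
Fix $\rho\in(0,1)$ such that $2\rho$ is less than the injectivity radius. We first show that if a $C^1$ map $f$ is homotopic to the identity and has Lipschitz constant $L$, then
\begin{equation}\label{loop:eq}
\vol\{w:\ d(f(w),\theta)\geq\rho\}\geq\kappa/L .
\end{equation}
Let $\alpha:[0,1]\to\M$ be a smooth non-contractible loop. Let $\pi$ be the nearest point projection from a tubular neighborhood in $\RR^m$ onto $\M$. Set $\alpha_u(x)=\pi(\alpha(x)+u)$, where $u$ is uniform in a small ball of $\RR^m$. These loops are non-contractible and have bounded speed, and the density of $\alpha_u(x)$ is bounded uniformly in $x$.

The loop $f\circ\alpha_u$ is also non-contractible, so it lies in no ball of radius $2\rho$. If it meets $B(\theta,\rho)$, it must also leave $B(\theta,2\rho)$. Otherwise it stays outside $B(\theta,\rho)$, and its length is at least $2\rho$. In both cases its part outside $B(\theta,\rho)$ has length at least $\rho$, and so occupies a set of parameters $x$ of measure at least $\rho/(KL)$. Averaging over $u$ proves \eqref{loop:eq}.

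The bound on the Hessian gives $\norm{D\varphi^\tau}\leq e^\tau$ for $\tau\geq0$. By \eqref{summable:eq} we can fix $s$ so that $\sum\delta_j<1$ with probability at least $1/2$, whatever $t$. On this event the composition in \eqref{blocks:eq} has Lipschitz constant at most
$$
\prod_{j\leq N+1}(e+\delta_j)\leq Ke^{N}\leq Ke^{\Gamma_t}\leq Kt .
$$
It is homotopic to the identity, and the law of $w_s$ dominates a multiple of the volume, as seen in the proof of Theorem \ref{lower:thm}. By \eqref{loop:eq},
$$
\PP(d(w_t,\theta)\geq\rho)\geq\kappa/t\qquad(t\geq s).
$$

We may suppose that $\liminf tR_t<\infty$. Then $C(w_t)\to0$ in probability along a subsequence, and by \eqref{descent:eq} $w_t\to\theta$ a.s. Apply Lemma \ref{local:lem} with $r=\rho/2$. We have $R_t\geq F_t+\frac34\rho^2\,\PP(d(w_t,\theta)\geq\rho)$, so \eqref{low:eq} and Chung's lemma give
$$
\liminf tR_t\geq\frac{1-\epsilon}{1+\epsilon}\,n+\frac34\rho^2\kappa .
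$$
The last term does not depend on $\epsilon$, which completes the proof.
\end{proof}

\section{Examples}\label{examples:sec}

Most of our examples are Gaussian models: $\M$ is a submanifold of a Euclidean space, and $z=\theta+\sigma\xi$, where $\xi$ is a standard Gaussian vector and $\sigma>0$ is known. The Fisher metric is the induced metric divided by $\sigma^2$. We have $C(w)=|w-\theta|^2/(2\sigma^2)$, and $H(z,w)$ is the tangential part of $w-z$. Assumptions 1 and 2(b) hold, so the initial guess is arbitrary. The flow and the eigenvalues of the Hessian do not depend on $\sigma$, and we take $\sigma=1$ in the computations.

\subsection{Arbitrarily low efficiency on spheres}

Embed the unit sphere $\mathbb S^n$ by $w\mapsto(w,a\,ww^T)$, with $0\leq a^2<1/2$. For $n=1$, the Gaussian model describes the estimation of the delay of a periodic signal with two harmonics.

\begin{prop}\label{sphere:prop}
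In this model $\lambda=n(1-2a^2)/(1+2a^2)$. Suppose that $\lambda<1$. For every noise level and every initial guess, the algorithm with $\gamma_t=1/(t+1)$ converges a.s.\ to $\theta$, and $R_t=t^{-\lambda+o(1)}$. The supremum of the efficiency over the sequences \eqref{step:eq} is $\lambda(2-\lambda)$.
\end{prop}

\begin{proof}
If $u$ is the angle between $w$ and $\theta$, then $C=1-\cos u+a^2\sin^2u$. Its derivative is $\sin u\,(1+2a^2\cos u)$, so the only critical points are $\pm\theta$. In the round metric, the Hessians at these points are $(1+2a^2)\mathrm{Id}$ and $-(1-2a^2)\mathrm{Id}$. The Fisher metric is $1+2a^2$ times the round one, which gives $\lambda$. The stable manifold of $\theta$ and the unstable manifold of $-\theta$ are open, so $C$ is Morse-Smale and Theorem \ref{upper:thm} applies.
\end{proof}

Both the exponent and the best efficiency tend to $0$ as $a^2\to1/2$.

The same happens with bounded gradients, as assumed in Theorem 1 of \cite{bonnabel}. Take the wrapped Cauchy law on the circle, whose density is the Poisson kernel $(1-r^2)/(2\pi|1-re^{i(z-w)}|^2)$ with a known $r\in(0,1)$, and take $w_0$ uniform. Poisson's formula gives
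$$
C(w)=\log\frac{1-2r^2\cos(w-\theta)+r^4}{(1-r^2)^2},\qquad\text{so}\qquad\lambda=\Bigl(\frac{1-r^2}{1+r^2}\Bigr)^2 .
$$
By Theorem \ref{upper:thm}, the supremum of the efficiency is $1-\bigl(2r/(1+r^2)\bigr)^4$. It is less than $1$ for every $r$, and less than $0.1$ for $r=0.8$.

\subsection{Rotations, subspaces and other symmetric R-spaces}

Let $\mathfrak g$ be a semisimple Lie algebra of real matrices, closed under transposition, with the scalar product $\mathrm{Tr}(ab^T)$. Let $\mathfrak k$ and $\mathfrak p$ be its skew-symmetric and symmetric parts, and let $G$ be the compact connected group with Lie algebra $\mathfrak k$. Write $\ad(a)b=[a,b]$. A symmetric R-space, in its standard embedding, is an orbit
$$
\M=\{gxg^T:\ g\in G\}\subset\mathfrak p,\qquad\text{where }x\in\mathfrak p\setminus\{0\}\text{ and }\ad(x)^3=\ad(x).
$$
Up to translation and scale, this family contains the round spheres, the real, complex and quaternionic Grassmann manifolds viewed as sets of projectors, and the matrix groups $SO(k)$ for $k\geq2$, $U(k)$ and $Sp(k)$ \cite{takeuchi}.

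\begin{thm}\label{rspace:thm}
Consider the Gaussian model on a symmetric R-space, with any noise level, any initial guess, and $\gamma_t=1/(t+t_0)$, $t_0>0$. If $\M$ is simply connected, then $tR_t\to n$. Otherwise $\liminf tR_t>n$.
\end{thm}

Thus, for these models, the conjecture holds on $\mathbb S^n$ for $n\geq2$, on the complex and quaternionic Grassmann manifolds and on $Sp(k)$. It fails on the circle, on the real projective spaces and Grassmann manifolds, on $SO(k)$ and on $U(k)$.

\begin{proof}
The structure of these gradient flows is classical \cite{takeuchi,dkv}, and we recall the computations that we need. For $w\in\M$, the operator $\ad(w)$ is symmetric, exchanges $\mathfrak k$ and $\mathfrak p$, and has its eigenvalues in $\{-1,0,1\}$. As $\pm2$ are not eigenvalues, the bracket of two elements of its range commutes with $w$. The orthogonal projection of $a\in\mathfrak p$ onto $T_w\M=[\mathfrak k,w]$ is $X_a(w)=[w,[w,a]]$, and $-\nabla C=X_\theta$.

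The derivative of $X_a$ along $v\in T_w\M$ is $[v,[w,a]]+[w,[v,a]]$. The first term is normal and the second is tangent. Hence $\nabla_vX_a=[w,[v,a]]$, and
\begin{equation}\label{hess:eq}
\nabla^2C(w)=\ad(w)\ad(\theta)\quad\text{on }T_w\M .
\end{equation}
This operator has norm at most $1$, so Theorem \ref{topo:thm} settles the case where $\M$ is not simply connected.

Let us check Assumption 3. A point $p$ is critical if and only if $[p,\theta]=0$. Let $v$ be in the kernel of the Hessian at $p$, and put $\xi=[v,p]\in\mathfrak k$. Then $v=[\xi,p]$, and $[\theta,\xi]=-\ad(p)\ad(\theta)v=0$. So $v$ is tangent to the orbit of $p$ under the stabilizer of $\theta$, and this orbit consists of critical points. Each such orbit is therefore a nondegenerate critical manifold, and by compactness there are finitely many.

For $\xi\in\mathfrak k$ put $X_\xi(w)=[\xi,w]$, and extend $\xi\mapsto X_\xi$ linearly to $\mathfrak g$. We claim that the Lie bracket of vector fields satisfies
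$$
[X_\theta,X_\xi]=-X_{[\theta,\xi]}\qquad(\xi\in\mathfrak g).
$$
For $\xi\in\mathfrak k$ this holds because $\ad(\xi)$ is a derivation. For $\xi\in\mathfrak p$, denote the tangent and normal parts at $w$ by the indices $T$ and $\perp$. The formula for $\nabla X_a$ gives
$$
[X_\theta,X_\xi](w)=\bigl[w,[\theta_T,\xi]+[\theta,\xi_T]\bigr]=[w,[\theta,\xi]],
$$
since $[\theta_T,\xi_T]$ and $[\theta_\perp,\xi_\perp]$ commute with $w$. This proves the claim. It follows that if $[\theta,\xi]=\mu\xi$, then
$$
D\varphi^\tau X_\xi(w)=e^{\mu\tau}X_\xi(\varphi^\tau w).
$$
Such vectors $X_\xi(w)$, with $\mu\in\{-1,0,1\}$, span $T_w\M$. Those with $\mu\leq0$ are bounded in the future, and those with $\mu=1$ decay exponentially in the past. So Assumption 3 holds.

At a critical point $p$ the two factors in \eqref{hess:eq} commute. The eigenvalues of the Hessian are thus in $\{-1,0,1\}$, and $\lambda(p)$ is the index of $p$. We now use the theorem of Bott and Samelson \cite{bott,takeuchi}: if a linear function restricts to a Morse function on $\M$, its number of critical points of index $j$ equals the $j$-th Betti number of $\M$ modulo $2$.

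Let $p\neq\theta$ be critical. For small $\epsilon>0$, the function $-\langle\cdot,\theta+\epsilon p\rangle$ is critical at $p$, with Hessian $\nabla^2C(p)+\epsilon\,\mathrm{Id}$. This Hessian is nondegenerate and has index $\lambda(p)$. By Sard's theorem, a further small perturbation gives a linear Morse function which has its minimum near $\theta$, and a critical point of index $\lambda(p)$ near $p$. As $\M$ is connected, $\lambda(p)\neq0$. If $\M$ is simply connected, its first Betti number vanishes and $\lambda(p)\neq1$. Then $\lambda\geq2$, and Theorem \ref{upper:thm}(ii) with $c=1$ gives $tR_t\to n$.
\end{proof}

The proof shows that $\lambda\geq1$ on all these spaces. Every gain $c>1$ therefore has efficiency $(2c-1)/c^2$, which is close to $1$ when $c$ is. In contrast with Proposition \ref{sphere:prop}, the loss can be made small here. When $\M$ is not simply connected, the efficiency is discontinuous at $c=1$, and a gain slightly above the conjectured one is asymptotically strictly better.

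\subsection{Subspace tracking}

Let $z\in\RR^k$ be a centered Gaussian vector with covariance $I+\beta P$. Here $\beta>0$ is known and $P$ is an unknown projector of rank $r$, with $0<r<k$. Up to a constant, the loss is a negative multiple of $z^TPz$. So \eqref{algo:eq} is, up to a constant factor in the steps, the geodesic version of Oja's algorithm given in Section 4.1 of \cite{bonnabel}.

\begin{prop}
If the initial subspace is uniformly distributed and $\gamma_t=1/(t+t_0)$ in the Fisher metric, then $\liminf tR_t>r(k-r)$.
\end{prop}

\begin{proof}
With $\theta$ the true projector, $C(P)=\frac{\beta^2}{4(1+\beta)}|P-\theta|^2$. The cost, and thus the Fisher metric, are those of a Gaussian model on the real Grassmann manifold. By \eqref{hess:eq}, $\nabla^2C\geq-\mathrm{Id}$. Assumptions 1 and 2(a) hold, and Theorem \ref{topo:thm} applies.
\end{proof}

This is consistent with bounds for Oja's algorithm such as that of \cite{balsubramani}, which are conditional on an event of high probability.

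\section{Conclusion}

On a compact manifold, the mean squared error of the intrinsic natural gradient is not determined by the Fisher information at the true parameter. Under the assumptions of Theorem \ref{upper:thm}, for a Morse-Smale cost, the best efficiency is set by the least unstable of the other critical points, and equals $\lambda(2-\lambda)$ when $\lambda<1$. For Gaussian observations on a symmetric R-space, the fundamental group decides whether the step size $1/t$ reaches the Cram\'er-Rao bound.

These statements are asymptotic. With little noise and a good initial guess, the constants in the lower bounds may be very small. They also concern the iterate itself, with one step size sequence for all horizons. They do not restrict averaged algorithms \cite{tripuraneni}, or schedules tuned to a known number of observations. It would be interesting to determine the exponent in Theorem \ref{upper:thm}(iii) when stable and unstable manifolds do not meet transversally.

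\section*{Appendix A: Comparison with the gradient flow}

We prove Lemma \ref{block:lem}. Write $H_t=H(z_t,\cdot)$ and $b_t=1+\norm{H_t}_{C^2}$, and let
$$
J=\max_{t\in I}\Bigl\lVert\sum_{s\in I,\,s\leq t}\gamma_s(H_s-\nabla C)\Bigr\rVert_{C^2}+\Bigl|\sum_I\gamma_t(b_t-\EE b_t)\Bigr|+\sum_I\gamma_t^2b_t^2 .
$$
The $C^2$ norm is dominated by a Hilbertian Sobolev norm. The inequalities of Doob and Marcinkiewicz-Zygmund in a Hilbert space thus bound the $L^k$ norms of the first two terms by $K_k\omega$. The third has $L^k$ norm at most $K_k\omega^2$, and $\omega\leq2$. It is therefore enough to show that $\dist(f,\varphi^\tau)\leq KJ$ when $J\leq1$.

On this event $\gamma_tb_t\leq1$ and $\sum_I\gamma_tb_t\leq K$. In $\RR^m$ we have $\Phi_t=\mathrm{id}-\gamma_tH_t+O(\gamma_t^2b_t^2)$ in the $C^1$ norm. Hence the derivatives of all partial compositions are bounded by $\prod(1+K\gamma_tb_t)\leq K$.

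For a vector field $X$ put $\widehat X(w,v)=(X(w),DX(w)v)$. On bounded subsets of $T\M\subset\RR^{2m}$, this map and its Lipschitz constant are bounded by $K\norm X_{C^2}$. The successive images $u_t\in T\M$ of a unit tangent vector satisfy
$$
u_{t+1}=u_t-\gamma_t\widehat H_t(u_t)+O(\gamma_t^2b_t^2),\qquad|u_{t+1}-u_t|\leq K\gamma_tb_t .
$$
Summation by parts bounds each partial sum of the terms $\gamma_t(\widehat H_t-\widehat{\nabla C})(u_t)$ by $KJ(1+\sum_I\gamma_tb_t)\leq KJ$. Thus $u_t$ follows Euler's scheme for $\dot u=-\widehat{\nabla C}(u)$, with accumulated error at most $KJ$. The exact solution, which is the image of the same vector under the flow, follows this scheme with accumulated error at most $K\omega^2\leq KJ$. The discrete Gronwall inequality completes the proof. \qed

\section*{Appendix B: Volume estimates}

\subsection*{Horizontal sets}

At a critical point $p$ of index $k$, use normal coordinates $(x,y)$, where $x\in\RR^k$ lies in the negative eigenspace of the Hessian and $y$ in its orthogonal complement. Then $D\varphi(p)=\exp(-\nabla^2C(p))=\mathrm{diag}(A,B)$, where $A$ and $B$ are symmetric and, for some $a>1$,
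$$
|Ax|\geq a|x|,\qquad\det A=e^{\lambda(p)},\qquad\norm B\leq1 .
$$
Given $\eta>0$, take a box $D_p=\{|x|\leq r,\ |y|\leq r\}$ so small that every map $f$ sufficiently $C^1$-close to $\varphi$ can be written on $D_p$ as
$$
f(x,y)=(Ax,By)+\zeta(x,y),\qquad\zeta\ \text{being $\eta$-Lipschitz},\quad|\zeta|\leq3\eta r .
$$

Call a compact set $S$ \emph{horizontal} if $|y-y'|\leq|x-x'|$ for any two of its points. Such a set is the graph of a function $y(x)$ over its projection to $\RR^k$. Let $|S|$ be the Lebesgue measure of this projection. For two points of a horizontal set $S\subset D_p$, the images under $f$ differ by at least $(a-2\eta)|x-x'|$ in the first coordinate, and by at most $(1+2\eta)|x-x'|$ in the second. So $f(S)$ is horizontal when $\eta$ is small. The induced map between the projections has the form $x\mapsto A(x+u(x))$, where $u$ is $2\eta$-Lipschitz. Hence
\begin{equation}\label{jac:eq}
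(1-2\eta)^ke^{\lambda(p)}|S|\leq|f(S)|\leq(1+2\eta)^ke^{\lambda(p)}|S| .
\end{equation}

\subsection*{Proof of Proposition \ref{trap:prop}}

Here $\norm B<1$. Take $\eta$ so small that $\norm B+3\eta\leq1$, $1+3\eta\leq a$, and the last factor in \eqref{jac:eq} is at most $e^\mu$. Take $D_p\subset V$. If $k=0$, every $f_j$ maps $D_p$ into itself and we are done.

Otherwise, let $S\subset D_p$ be a horizontal graph over the whole ball $\{|x|\leq r\}$. Then so is $f(S)\cap D_p$. Indeed, for $|x'|\leq r$ the map $x\mapsto A^{-1}(x'-\zeta_1(x,y(x)))$, where $\zeta_1$ is the first component of $\zeta$, is a contraction of that ball into itself. Its fixed point gives a point of $f(S)$ above $x'$, whose second coordinate has norm at most $(\norm B+3\eta)r\leq r$.

Start from a disc $\{|x|\leq r,\ y=y_0\}$ and iterate. By \eqref{jac:eq}, the points of the disc that stay in $D_p$ for $N$ steps have $k$-dimensional measure at least $e^{-\mu N}$ times that of the disc. Integration over $y_0$ gives the result. \qed

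\subsection*{Three lemmas}

Let $\mathcal K=\{(x,y):|y|<|x|\}$. The first lemma is a standard cone argument.

\begin{lem}\label{cone:lem}
Let $M_j$ be invertible matrices converging to $\mathrm{diag}(A,B)$. The vectors $v$ such that $|M_j\cdots M_1v|\leq e^{o(j)}$ form a subspace $W$ of codimension $k$. Any compact set disjoint from $W$ is mapped into $\mathcal K$ by $M_j\cdots M_1$ for all large $j$.
\end{lem}

\begin{proof}
After discarding finitely many matrices, we may suppose that each $M_j$ maps $\overline{\mathcal K}$ into a fixed narrower cone, and multiplies $|x|$ there by at least a fixed factor greater than $1$. Outside $\mathcal K$, it multiplies $|y|$ by at most $1+o(1)$.

Let $W'$ be a limit point of the subspaces $(M_j\cdots M_1)^{-1}\{x=0\}$. Its vectors never enter $\mathcal K$. So they grow at most like $e^{o(j)}$, and $W'$ is a complement of $\{y=0\}$. Any other vector is the sum of an element of $W'$ and a nonzero element of $\{y=0\}$, and the latter grows exponentially inside the narrower cone. Such a vector thus grows exponentially and enters $\mathcal K$. This shows that $W=W'$. The last claim follows because the preimages of $\mathcal K$ form an increasing sequence of open sets.
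\end{proof}

From now on Assumptions 1 and 3 hold and $\lambda>0$. Put $g=\norm{\nabla C}$. By an \emph{orbit} we mean a sequence $u_j=f_j(u_{j-1})$, $1\leq j\leq N$. Its \emph{error} is $\delta=\sum\delta_j$, where $\delta_j=\dist(f_j,\varphi)$, and its \emph{length} is $\sum d(u_{j-1},u_j)$.

\begin{lem}\label{length:lem}
There are $g_0,K>0$ such that every orbit with error $\delta<1$ has length at most $K$, and every part $u_i,\dots,u_l$ of it on which $g\leq g_0$ has length at most $K(g(u_i)+g(u_l)+\delta)$.
\end{lem}

\begin{proof}
A point where $g$ is small can be written $u=\exp_p(v)$, with $p$ critical and $v$ a small vector normal to the critical set. With $\Lambda=\nabla^2C(p)$, we have $g(u)=|\Lambda v|+O(|v|^2)$ and $g(\varphi^{\pm1}u)=|e^{\mp\Lambda}\Lambda v|+O(|v|^2)$. The eigenvalues of $\Lambda$ on the normal space are bounded away from $0$, so those of $e^\Lambda+e^{-\Lambda}$ exceed $2$ by a fixed amount. By the triangle inequality, for $g(u)\leq g_0$,
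$$
g(\varphi u)+g(\varphi^{-1}u)\geq(2+\kappa)g(u).
$$
Thus $(2+\kappa)g(u_j)\leq g(u_{j-1})+g(u_{j+1})+K(\delta_j+\delta_{j+1})$ for $i<j<l$. Adding these inequalities gives $\sum_{j=i}^lg(u_j)\leq K(g(u_i)+g(u_l)+\delta)$. The second claim follows, since $d(u_j,u_{j+1})\leq K(g(u_j)+\delta_{j+1})$.

Next, $C(\varphi u)\leq C(u)-\kappa g(u)^2$ for every $u$, so $\sum_jg(u_j)^2\leq K$. Hence $g(u_j)>g_0$ for a bounded number of indices only. The first claim now follows from the second.
\end{proof}

In particular, every trajectory $\varphi^j(u)$ converges to a critical point as $j\to+\infty$ and as $j\to-\infty$. For a compact set $X\subset D_p$, let
$$
h_p(X)=\sup\{|S|:\ S\subset X\text{ horizontal}\}.
$$
The next lemma carries this quantity from one critical point to another. It is the only place where transversality is used.

\begin{lem}\label{transit:lem}
Let the trajectory of $u$ go from $p\neq\theta$ to $q\neq\theta$. For every large $l$, and then every large $l'$, there is a constant $K$ such that
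$$
h_p(X)\leq Kh_q(f(X))
$$
whenever the compact set $X$ is close enough to $\varphi^{-l}(u)$ and $f$ is $C^1$-close enough to $\varphi^{l+l'}$.
\end{lem}

\begin{proof}
Let $k\geq1$ be the index of $q$. Apply Lemma \ref{cone:lem} along the forward trajectory, in the coordinates at $q$. It gives a subspace $W\subset T_u\M$ of codimension $k$, which contains all the vectors that are bounded in the future.

Let $\xi\neq0$ be a covector vanishing on $W$. By Assumption 3, $\xi(v^-)\neq0$ for some vector $v^-$ that decays exponentially in the past. Hence the pull-backs of $\xi$ to the points $\varphi^{-l}(u)$ grow exponentially with $l$. Apply Lemma \ref{cone:lem} to the transposed derivatives along the backward trajectory, in the coordinates at $p$. For large $l$, it shows that every nonzero covector $(\xi_x,\xi_y)$ vanishing on $W_l=D\varphi^{-l}W$ satisfies $|\xi_y|<|\xi_x|$.

Fix such an $l$. The components $\xi_x$ of these covectors, together with $0$, form a subspace $E$ of dimension $k$. The closed cone
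$$
\mathcal C=\{(x,y):\ x\in E,\ |y|\leq|x|\}
$$
meets $W_l$ only at $0$. Indeed, if $(x,y)\in\mathcal C$ and $x=\xi_x\neq0$, then $\xi(x,y)\geq|\xi_x|^2-|\xi_y||\xi_x|>0$. By Lemma \ref{cone:lem} again, for large $l'$ the derivative $D\varphi^{l+l'}$ maps the unit vectors of $\mathcal C$ into a compact subset of the cone $\mathcal K$ at $q$. Fix such an $l'$.

Now cut a horizontal set $S\subset X$ into slices $S'=S\cap\{x\in x_0+E\}$, with $x_0\perp E$. The difference $v$ of two points of a slice lies in $\mathcal C$. The difference of their images is $D\varphi^{l+l'}v$, up to an arbitrarily small multiple of $|v|$. It therefore lies in $\mathcal K$, and its first coordinate has norm at least $\kappa|v|$. So $f(S')$ is horizontal, and the projection of $S'$ has $k$-dimensional measure at most $\kappa^{-k}|f(S')|\leq\kappa^{-k}h_q(f(X))$. Integrate over $x_0$, which ranges over a bounded set.
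\end{proof}

\subsection*{Proof of Proposition \ref{escape:prop}}

We may take $U$ open. Fix $\mu<\nu<\lambda$. The \emph{$\rho$-tube} of an orbit $(u_j)$ is the compact set of initial points whose orbits, under the same maps, are within distance $\rho$ of $u_j$ at each time $j\leq N$.

\emph{Claim.} There are $\rho,\delta,K>0$ such that the $\rho$-tube of any orbit with error at most $\delta$ and $u_N\notin U$ has volume at most $Ke^{-\nu N}$.

The claim implies the proposition. For each orbit, record the time $0$ and the times at which its accumulated length reaches or passes a new multiple of $\rho/4$. At each of these times, record also the nearest point of a fixed $\rho/4$-net. Two orbits with the same record stay within $\rho$ of each other. By Lemma \ref{length:lem} the number of recorded times is bounded, so the number of possible records is polynomial in $N$. The set in the proposition is thus covered by polynomially many tubes of orbits ending outside $U$, and $\nu>\mu$ absorbs the polynomial.

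Suppose that the claim is false. Then for each $i$ there is an orbit $(u^i_j)_{j\leq N_i}$, with error at most $1/i$ and ending outside $U$, whose $(1/i)$-tube $X^i$ satisfies
\begin{equation}\label{false:eq}
\vol(X^i)>i\,e^{-\nu N_i}.
\end{equation}
In particular $N_i\to\infty$. We pass to subsequences freely.

\emph{Step 1: the orbits converge to a broken trajectory.} We construct marked times $0=m^i_0<\dots<m^i_b=N_i$, with $b$ independent of $i$ and gaps tending to infinity, at which the orbits converge to points $a_0,\dots,a_b$. We require moreover that
$$
G(l)=\limsup_{i\to\infty}\ \max\{g(u^i_j):\ j\text{ is at distance at least $l$ from all marked times}\}
$$
tends to $0$ as $l\to\infty$. Begin with the marks $0$ and $N_i$. If $G(l)$ does not tend to $0$, we can add a mark whose distance to the others tends to infinity and whose limit point is not critical. Around this mark the orbits converge to a nonconstant trajectory, along which $C$ drops from one critical value to a lower one. The function $C$ increases by at most $K/i$ along any part of the $i$-th orbit, so different marks cover disjoint open intervals of values. There are finitely many critical values, and the process stops.

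By Lemma \ref{length:lem}, the part of the orbit between the times $m^i_{s-1}+l$ and $m^i_s-l$ has length at most $KG(l)+o(1)$ when $l$ is large. So the forward limit of $a_{s-1}$ and the backward limit of $a_s$ are the same critical point $p_s$. We have $C(p_s)\geq C(a_b)>0$, since $a_b\notin U$. Hence $p_s\neq\theta$, and $\lambda(p_s)>\nu$.

\emph{Step 2: the volume of the tube.} Choose the boxes $D_{p_s}$ so that the first factor in \eqref{jac:eq} is at least $e^\nu$. Let $X^i_j$ be the image of $X^i$ at time $j$. By Step 1 there is $l_0$ such that, for large $i$, the sets $X^i_j$ lie in $D_{p_s}$ for $m^i_{s-1}+l_0\leq j\leq m^i_s-l_0$. For $0<s<b$, choose $l_s,l'_s\geq l_0$ as in Lemma \ref{transit:lem} for the point $a_s$. Put $l'_0=l_b=l_0$. Call the interval of times from $m^i_{s-1}+l'_{s-1}$ to $m^i_s-l_s$ the $s$-th stay. The durations of the stays add up to $N_i-O(1)$.

The following statements hold for large $i$, with constants independent of $i$.
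\begin{itemize}
\item The first $l_0$ maps are diffeomorphisms with Jacobians bounded below. Slicing $D_{p_1}$ by the discs $y=\mathrm{const}$ gives $\vol(X^i)\leq Kh_{p_1}(X^i_{l_0})$.
\item Each step within the $s$-th stay multiplies $h_{p_s}(X^i_j)$ by at least $e^\nu$, by \eqref{jac:eq}.
\item The value of $h_{p_s}$ at the end of the $s$-th stay is at most $K$ times the value of $h_{p_{s+1}}$ at the start of the next one, by Lemma \ref{transit:lem}.
\item At the end of the last stay, $h_{p_b}(X^i_j)\leq h_{p_b}(D_{p_b})\leq K$.
\end{itemize}
Together they give $\vol(X^i)\leq Ke^{-\nu N_i}$, which contradicts \eqref{false:eq}. \qed

\begin{thebibliography}{99}

\bibitem{amari} S. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10, 1998.

\bibitem{bakhtin} Y. Bakhtin and H.-B. Chen. Long exit times near a repelling equilibrium. \emph{Ann. Appl. Probab.}, 31, 2021.

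\bibitem{balsubramani} A. Balsubramani, S. Dasgupta, and Y. Freund. The fast convergence of incremental PCA. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.

\bibitem{bonnabel} S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control}, 58, 2013. arXiv:1111.5280.

\bibitem{bott} R. Bott and H. Samelson. Applications of the theory of Morse to symmetric spaces. \emph{Amer. J. Math.}, 80, 1958.

\bibitem{bowen} R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.}, 29, 1975.

\bibitem{chung} K. L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.}, 25, 1954.

\bibitem{dang} N. V. Dang and G. Rivi\`ere. Spectral analysis of Morse-Smale gradient flows. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 52, 2019.

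\bibitem{dkv} J. J. Duistermaat, J. A. C. Kolk, and V. S. Varadarajan. Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups. \emph{Compositio Math.}, 49, 1983.

\bibitem{hsieh} Y.-P. Hsieh, M. R. Karimi, A. Krause, and P. Mertikopoulos. Riemannian stochastic optimization methods avoid strict saddle points. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{kifer} Y. Kifer. Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states. \emph{Israel J. Math.}, 70, 1990.

\bibitem{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18, 1990.

\bibitem{robbins} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22, 1951.

\bibitem{smith} S. T. Smith. Covariance, subspace, and intrinsic Cram\'er-Rao bounds. \emph{IEEE Trans. Signal Process.}, 53, 2005.

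\bibitem{takeuchi} M. Takeuchi and S. Kobayashi. Minimal imbeddings of R-spaces. \emph{J. Differential Geom.}, 2, 1968.

\bibitem{tripuraneni} N. Tripuraneni, N. Flammarion, F. Bach, and M. I. Jordan. Averaging stochastic gradient descent on Riemannian manifolds. In \emph{Conference on Learning Theory}, 2018.

\bibitem{zhou} J. Zhou and S. Said. Fast, asymptotically efficient, recursive estimation in a Riemannian manifold. arXiv:1805.06811, 2018.

\end{thebibliography}

\end{document}
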